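\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ic}{\mathcal{I}^{\mathsf{c}}}
\newcommand{\dsum}{\sideset{}{^*}\sum}

\title{A short proof of the limit theorem for clustered panel models with misclassification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Dzemski and Okui (2020) gives a normal limit, at the root $NT$ rate, for the \emph{kmeans} estimator of group means when some units are too noisy to be classified. This note derives it from a deterministic comparison with the estimator that knows the groups. The only probabilistic tools are elementary inequalities and the Lindeberg--Feller theorem, and several of the original assumptions become unnecessary. One assumption, on fourth-order cross-sectional dependence, has to be corrected, as a counterexample shows. Without any version of it, the root $NT$ rate still holds and the normal limit is equivalent to a Lindeberg condition.

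\medskip
\noindent\textit{Keywords:} Grouped panel data, kmeans, misclassification, oracle estimator, Lindeberg condition.

\noindent\textit{JEL codes:} C23, C38
\end{abstract}

\section{Introduction}

In a grouped panel model, each of $N$ units observed over $T$ periods belongs to one of a few latent groups, and coefficients vary only between groups (Bonhomme and Manresa 2015; Su, Shi and Phillips 2016). The usual route to the distribution of the estimated coefficients is to show that, with probability tending to one, every unit is classified correctly. Dzemski and Okui (2020), henceforth DO, observed that less is needed. For a model with group-specific intercepts, their Theorem~1 gives a normal limit at the root $NT$ rate while a small share of the units remains too noisy to classify. Nishi and Okui (2026) use this framework for inference on individual units.

The only proof of the theorem that I know of is the original one. It rests on five lemmas: a maximal inequality obtained from Kuchibhotla and Chakrabortty (2018), a uniform approximation of the objective function, mean square consistency of the fitted values, consistency of the group means, and uniform consistency of the memberships of the less noisy units. It then controls the estimated group sizes, splits each estimated mean into three parts, bounds the bias and the noise of the remaining units separately, and expands a fourth moment term by term.

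This note gives a shorter proof. The idea is to sum the residuals from an estimated mean over the \emph{true} group. Over the estimated group they sum to zero, so only misclassified units contribute, and each contributes at most twice its own time-averaged error. The resulting inequality, Lemma~\ref{lem:oracle}, is all that is needed about \emph{kmeans}. There is no uniform convergence argument, the estimated group sizes never appear, and there is no separate bias term. Three applications of Markov's inequality then reduce the estimator to a sum of independent variables, and one algebraic identity replaces the fourth moment expansion.

The statement needs one substantive correction. DO require two sums of fourth-order cross moments to be $O(N^2T)$, and Proposition~\ref{prop:example} shows that the normal limit can fail under this condition. I prove the limit when the sums are $o(N^2T)$ within each group. For cross-sectionally independent errors the sums vanish and the correction changes nothing. I also prove, with no condition on these sums, the root $NT$ rate and a necessary and sufficient condition for the normal limit. The correction therefore loses no case in which the conclusion of DO is true.

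Several ingredients come from earlier work. The division of the units by noise level and the use of a central limit theorem across periods are due to DO. Comparison with the known-group estimator is the strategy of Bonhomme and Manresa (2015). Locating the estimated means by the triangle inequality is standard in spectral clustering; see Lei and Rinaldo (2015, Lemma~5.3). That a misclassified point lies far from its true center, and that such points govern the error of a cluster mean, is central to the analyses of Lloyd's algorithm by Kumar and Kannan (2010) and Lu and Zhou (2016). The tail bound below is Chernoff's argument, and the algebraic identity is one of Newton's.

\section{Setting}

The model and most of the notation are those of DO. The outcomes are
\[
y_{it}=\mu^0_{g_i^0}+\sigma_i v_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T.
\]
The memberships $g_i^0\in\mathbb{G}=\{1,\dots,G\}$ and the scales $\sigma_i\ge 0$ are nonrandom and may change with $N$ and $T$, while $G$ is fixed. Group $g$ has $N_g$ members. The \emph{kmeans} estimator $(\hat{\mathbf g},\hat{\boldsymbol\mu})$ is a minimizer of
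\[
Q_{N,T}(\mathbf g,\boldsymbol\mu)=\frac1{NT}\sum_{i=1}^N\sum_{t=1}^T(y_{it}-\mu_{g_i})^2
\]
over $\mathbf g\in\mathbb{G}^N$ and $\boldsymbol\mu\in\mathcal M\subset\mathbb{R}^G$. Since labels are arbitrary, let $\pi$ be the permutation for which $\hat\mu_{\pi(1)},\dots,\hat\mu_{\pi(G)}$ are ordered like $\mu^0_1,\dots,\mu^0_G$, with ties broken by index. The time averages of the outcome and of the error are
\[
\bar y_i=\frac1T\sum_{t=1}^T y_{it},\qquad e_i=\bar y_i-\mu^0_{g_i^0}=\frac{\sigma_i}{T}\sum_{t=1}^T v_{it}.
\]

\section{Main results}

All limits are taken as $N,T\to\infty$ with $\log N=o(T)$. DO impose the stronger condition $(\log T)^2\log N=o(T)$. The assumptions are numbered as in their paper, and the differences are explained after each one.

\begin{assumption}\label{as:basic}
There are positive constants $r$, $M_G$ and $q_{\min}$ such that the following hold.
\begin{enumerate}[label=\roman*)]
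\item The vectors $(v_{1t},\dots,v_{Nt})$ are independent over $t$, with $\E v_{it}=0$ and $\E v_{it}^2=1$.
\item $\sum_{i=1}^N\sigma_i^2=o(NT)$.
\item $\mathcal M$ contains every $\boldsymbol\mu$ with $\max_g|\mu_g-\mu_g^0|<r$.
\item $|\mu_g^0-\mu_h^0|>M_G$ whenever $g\neq h$.
\item $N_g\ge q_{\min}N$ for every $g$.
\end{enumerate}
\end{assumption}

Parts i) and iii) spell out two conventions of the original proof. That proof treats whole cross sections as independent over time. It also writes each estimated mean as a cluster average, which presumes that the constraint $\boldsymbol\mu\in\mathcal M$ does not bind (for $\mathcal M=\{\boldsymbol\mu^0\}$ the limit would be degenerate). DO's requirement that $\mathcal M$ be bounded is not needed. Without loss of generality, $r\le M_G/4$.

If the groups were known, the estimation error for group $g$ would be $N_g^{-1}\sum_{i:g_i^0=g}e_i$. The following lemma bounds the cost of not knowing them. It holds for each realization of the data.

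\begin{lemma}[Comparison with known groups]\label{lem:oracle}
Let parts iii)--v) of Assumption~\ref{as:basic} hold. If $4\sum_{i=1}^N e_i^2<r^2q_{\min}N$, then for every $g\in\mathbb{G}$
\[
\Bigl|N_g\bigl(\hat\mu_{\pi(g)}-\mu_g^0\bigr)-\sum_{i:g_i^0=g}e_i\Bigr|
\le 2\sum_{i=1}^N|e_i|\,1\bigl(|e_i|>M_G/4\bigr).
\]
\end{lemma}

Following DO, define
\[
\I=\Bigl\{i:\sigma_i\le\frac{M_G}{140}\sqrt{\frac{T}{\log N}}\Bigr\},\qquad
\I(g)=\{i\in\I:g_i^0=g\},\qquad \tilde N_g=\#\I(g),
\]
and let $\Ic$ be the set of the other units. A tail condition keeps the units in $\I$ out of the bound in Lemma~\ref{lem:oracle}.

\begin{assumption}[Sub-exponential errors]\label{as:tails}
There are positive constants $a$ and $K$ such that $\E\exp(a|v_{it}|)\le K$ for all $i$ and $t$.
\end{assumption}

DO write $\E\exp(\lambda|v_{it}|)\le\exp(\lambda^2\nu^2/2)$ for all small $\lambda>0$. Read literally, this forces $\E|v_{it}|=0$, as one sees by letting $\lambda\downarrow0$. Assumption~\ref{as:tails} is the usual meaning of sub-exponential, and it is the consequence of their condition that their proof uses.

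The last assumption concerns the units in $\Ic$ and the cross-sectional sums
\[
S_{gt}=\sum_{i\in\I(g)}\sigma_iv_{it}.
\]
A star on a sum restricts it to pairwise distinct indices.

\begin{assumption}\label{as:normal}
The following hold for every $g\in\mathbb{G}$, uniformly in $t$.
\begin{enumerate}[label=\roman*)]
\item $\sum_{i\in\Ic}\sigma_i=o(\sqrt N)$.
\item $N_g/N\to q_g>0$ and $\E S_{gt}^2/\tilde N_g\to\delta_g>0$.
\item $\sum_{i\in\I}\sigma_i^2=O(N\sqrt T)$.
\item Both of the following sums are $o(N^2T)$:
\[
\dsum_{i,j,k\in\I(g)}\sigma_i^2\sigma_j\sigma_k\E[v_{it}^2v_{jt}v_{kt}],
\qquad
\dsum_{i,j,k,\ell\in\I(g)}\sigma_i\sigma_j\sigma_k\sigma_\ell\E[v_{it}v_{jt}v_{kt}v_{\ell t}].
\]
\end{enumerate}
\end{assumption}

DO state their moment conditions for $t=1$ and apply them to every period. Their condition (3) requires both $\#\Ic=o(\sqrt{N/T})$ and $\#\Ic\sum_{i\in\Ic}\sigma_i^2=o(N)$. The second requirement alone implies part i), by the Cauchy--Schwarz inequality. Part ii) is unchanged, and part iii) omits their bound on $\sum_{i\in\I}\sigma_i^4$. Part iv) is the corrected condition: DO sum over $\I$ and ask for $O(N^2T)$. The weight $\sigma_i^2$ is the one in their proof, although their assumption prints $\sigma_i$.

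\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:basic}--\ref{as:normal}, for every $g\in\mathbb{G}$,
\begin{equation}\label{eq:normal}
\sqrt{NT}\bigl(\hat\mu_{\pi(g)}-\mu_g^0\bigr)\overset{d}{\longrightarrow}\mathcal N(0,q_g^{-1}\delta_g).
\end{equation}
If parts iii) and iv) of Assumption~\ref{as:normal} are dropped, it remains true that
\begin{equation}\label{eq:expansion}
\sqrt{NT}\bigl(\hat\mu_{\pi(g)}-\mu_g^0\bigr)=\frac1{q_g\sqrt{NT}}\sum_{t=1}^TS_{gt}+o_p(1)=O_p(1),
\end{equation}
and \eqref{eq:normal} holds if and only if
\begin{equation}\label{eq:lindeberg}
\frac1{NT}\sum_{t=1}^T\E\bigl[S_{gt}^2\,1\bigl(|S_{gt}|>\epsilon\sqrt{NT}\bigr)\bigr]\to0\qquad\text{for every }\epsilon>0.
\end{equation}
\end{theorem}

DO infer the Lindeberg condition \eqref{eq:lindeberg} from boundedness of the fourth moment of the normalized sum, their inequality (7). This does not exclude rare shocks that hit many units at once. The next result, which plays no part in the proof of Theorem~\ref{th:main}, shows that both changes to part iv) are needed.

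\begin{proposition}\label{prop:example}
There is a model in which \eqref{eq:normal} fails, although DO's Assumptions 1 and 3 hold, as do all the assumptions above except Assumption~\ref{as:normal}iv). In this model the sums in Assumption~\ref{as:normal}iv) are $O(N^2T)$, and they are $o(N^2T)$ if $\I(g)$ is replaced by $\I$.
\end{proposition}

\section{Conclusion}

Once the average noise is small, a misclassified unit moves an estimated group mean by at most twice its own time-averaged error divided by the size of the group. This fact explains why a few unclassifiable units leave the root $NT$ rate intact. Whether the limit is normal is then a question about the errors alone, and the Lindeberg condition answers it.

\appendix
\section{Appendix: Mathematical proofs}

The Lindeberg--Feller theorem (Kallenberg 2002, Theorem~5.12) is used in the following form. Let $X_1,\dots,X_T$ be the rows of a triangular array, independent and centered within each row, with $\sum_t\E X_t^2\to s^2\in(0,\infty)$ and $\max_t\E X_t^2\to0$. Then $\sum_tX_t\overset{d}{\to}\mathcal N(0,s^2)$ if and only if $\sum_t\E[X_t^2\,1(|X_t|>\epsilon)]\to0$ for every $\epsilon>0$.

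\begin{lemma}\label{lem:fourth}
For real numbers $u_1,\dots,u_n$, let $S=\sum_iu_i$, $V=\sum_iu_i^2$ and
\[
D=\dsum_{i,j,k,\ell}u_iu_ju_ku_\ell+3\dsum_{i,j,k}u_i^2u_ju_k .
\]
Then $S^4\le 2D+10|S|V^{3/2}$.
\end{lemma}

\begin{proof}
Multiply Newton's identity
\begin{equation}\label{eq:newton}
\dsum_{i,j,k}u_iu_ju_k=S^3-3SV+2\sum_iu_i^3
\end{equation}
by $S=\sum_\ell u_\ell$. The left side becomes $D$, because $\ell$ either is a new index or equals one of $i,j,k$. Since $|\sum_iu_i^3|\le V^{3/2}$, this gives $S^4\le D+3S^2V+2|S|V^{3/2}$. The inequality between the arithmetic and geometric means of three numbers gives $3S^2V\le\frac12S^4+2\sqrt2\,|S|V^{3/2}$. Substitute and rearrange.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
Up to a term free of the parameters, $NQ_{N,T}$ equals $\sum_i(\bar y_i-\mu_{g_i})^2$. This sum is $\sum_ie_i^2$ at the true parameters and is no larger at the estimator. Hence, for every $g$,
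\[
N_g\min_h(\hat\mu_h-\mu_g^0)^2
\le\sum_i(\hat\mu_{\hat g_i}-\mu^0_{g_i^0})^2
\le2\sum_i(\hat\mu_{\hat g_i}-\bar y_i)^2+2\sum_ie_i^2
\le4\sum_ie_i^2<N_gr^2 .
\]
The $G$ intervals $(\mu_g^0-r,\mu_g^0+r)$ are disjoint, so each contains exactly one estimated mean, namely $\hat\mu_{\pi(g)}$. Relabel the estimated groups so that $\pi$ is the identity. This preserves the objective and puts $\hat{\boldsymbol\mu}$ in the interior of $\mathcal M$. The relabeled pair is thus still a minimizer, and it satisfies the first-order condition $\sum_{i:\hat g_i=g}(\bar y_i-\hat\mu_g)=0$. Therefore
\[
\sum_{i:g_i^0=g}e_i-N_g(\hat\mu_g-\mu_g^0)
=\sum_{i:g_i^0=g}(\bar y_i-\hat\mu_g)
=\sum_i\bigl\{1(g_i^0=g)-1(\hat g_i=g)\bigr\}(\bar y_i-\hat\mu_g).
\]
Unit $i$ contributes to the last sum only if $\hat g_i\ne g_i^0$ and $g$ is one of these two labels. Consider such a unit. It is assigned to a nearest estimated mean, and $r\le M_G/4$, so
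\begin{equation}\label{eq:residual}
|\bar y_i-\hat\mu_{\hat g_i}|\le|\bar y_i-\hat\mu_{g_i^0}|\le|e_i|+M_G/4 .
\end{equation}
By separation of the true means,
\[
M_G<|\mu^0_{\hat g_i}-\mu^0_{g_i^0}|
\le|\mu^0_{\hat g_i}-\hat\mu_{\hat g_i}|+|\hat\mu_{\hat g_i}-\bar y_i|+|e_i|
\le2|e_i|+M_G/2 .
\]
Thus $|e_i|>M_G/4$, and by \eqref{eq:residual} the unit contributes at most $2|e_i|$ in absolute value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{The expansion.} Let $\lambda=\sqrt{(\log N)/T}$, which tends to zero. By Assumption~\ref{as:tails} and the bound $|e^x-1-x-x^2/2|\le|x|^3e^{|x|}$, eventually
\[
\E\exp(\pm\lambda v_{it})=1+\lambda^2/2+O(\lambda^3)\le\exp(\lambda^2)
\]
for all $i$ and $t$. For $i\in\I$ we have $\sigma_i\le M_G/(140\lambda)$, so $|e_i|>M_G/4$ implies $\lambda|\sum_tv_{it}|>35\log N$. Markov's inequality for $\exp(\pm\lambda\sum_tv_{it})$ and a union bound give
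\[
P\bigl(|e_i|>M_G/4\text{ for some }i\in\I\bigr)\le2N\exp(T\lambda^2-35\log N)=2N^{-33}.
\]
Next, $\E e_i^2=\sigma_i^2/T$. Markov's inequality with Assumptions~\ref{as:basic}ii) and \ref{as:normal}i) therefore gives
\[
\sum_{i=1}^Ne_i^2=o_p(N),\qquad\sum_{i\in\Ic}|e_i|=o_p\bigl(\sqrt{N/T}\bigr).
\]
So, with probability tending to one, Lemma~\ref{lem:oracle} applies and only units in $\Ic$ enter its bound. On that event
\[
\Bigl|N_g\bigl(\hat\mu_{\pi(g)}-\mu_g^0\bigr)-\sum_{i\in\I(g)}e_i\Bigr|\le3\sum_{i\in\Ic}|e_i| .
\]
Multiplying by $\sqrt{T/N}$ and writing $X_t=S_{gt}/\sqrt{NT}$ yields
\[
\frac{N_g}{N}\sqrt{NT}\bigl(\hat\mu_{\pi(g)}-\mu_g^0\bigr)=\sum_{t=1}^TX_t+o_p(1).
\]
Eventually $\sigma_i\ge1$ on $\Ic$, so $\#\Ic=o(\sqrt N)$ and $\tilde N_g/N\to q_g$. The $X_t$ are independent and centered, and by Assumption~\ref{as:normal}ii), $T\,\E X_t^2\to q_g\delta_g$ uniformly in $t$. This proves \eqref{eq:expansion}. By the Lindeberg--Feller theorem and Slutsky's lemma, \eqref{eq:normal} is equivalent to \eqref{eq:lindeberg}.

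\emph{The Lindeberg condition.} Now let parts iii) and iv) of Assumption~\ref{as:normal} hold as well. Apply Lemma~\ref{lem:fourth} to $u_i=\sigma_iv_{it}$, $i\in\I(g)$, so that $S=S_{gt}$. Part ii) gives $\E S_{gt}^2=O(N)$ and part iv) gives $\E D=o(N^2T)$. By Minkowski's inequality, Assumption~\ref{as:tails} and part iii),
\[
\E V^3\le\Bigl(\sum_{i\in\I}\sigma_i^2\Bigr)^3\max_i\E v_{it}^6=O(N^3T^{3/2}).
\]
Hence, by the Cauchy--Schwarz inequality and uniformly in $t$,
\[
\E S_{gt}^4\le2\,\E D+10\bigl(\E S_{gt}^2\;\E V^3\bigr)^{1/2}=o(N^2T)+O(N^2T^{3/4})=o(N^2T).
\]
The left side of \eqref{eq:lindeberg} is at most $\max_t\E S_{gt}^4/(\epsilon^2N^2T)$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Take $T=N$, $\sigma_i=1$, $\boldsymbol\mu^0=(0,1)$ and $\mathcal M=[-2,2]^2$. Let the two groups be the odd and the even units, and put $s_i=(-1)^i$. Let $\varepsilon_{it}$ be standard normal, $\eta_t$ uniform on $\{-1,1\}$ and $U_t$ uniform on $[0,1]$, all independent. Define
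\[
v_{it}=\sqrt{1-1/i}\;\varepsilon_{it}+s_i\,\eta_t\,1(U_t\le1/i).
\]
These errors are centered, have variance one and satisfy $|v_{it}|\le|\varepsilon_{it}|+1$. Eventually $\Ic$ is empty. Two units $i<j$ of the same group have covariance $1/j$, and unit $j$ has $j/2+O(1)$ predecessors in its group. Hence $q_g=1/2$ and $\delta_g=2$. All conditions other than those on fourth-order cross moments thus hold, in DO's form as well as in the form above.

For distinct indices, $|\E[v_{it}^2v_{jt}v_{kt}]|\le2/\max(j,k)$, so the triple sum over any set of units is $O(N^2)$. Also $\E[v_{it}v_{jt}v_{kt}v_{\ell t}]=s_is_js_ks_\ell/\max(i,j,k,\ell)$. Sorting by the largest index, the quadruple sum over a set $A$ of units equals
\[
4\sum_{m\in A}\frac{s_m}{m}\;\dsum_{i,j,k\in A\cap[1,m)}s_is_js_k .
\]
The inner sum is at most $m^3$ in absolute value, so the total is $O(N^3)=O(N^2T)$. If $A$ contains all units, the inner sum is $O(m)$ by \eqref{eq:newton}, and the total is $O(N)$.

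Finally, with probability $1/N$ we have $U_t\le1/N$, and then the common shock contributes $\pm N_g$ to $S_{gt}$. The Gaussian part of $S_{gt}$ is symmetric and independent of this shock, so $P(|S_{gt}|\ge N_g)\ge1/(2N)$. For $\epsilon=1/3$, the left side of \eqref{eq:lindeberg} is therefore eventually at least $N_g^2/(2N^2)$, which tends to $1/8$. By Theorem~\ref{th:main}, \eqref{eq:normal} fails.
\end{proof}

\section*{References}
\begin{description}[font=\normalfont,itemsep=2pt]
\item[Bonhomme, S. and E. Manresa (2015).] Grouped patterns of heterogeneity in panel data. \emph{Econometrica} 83, 1147--1184.
\item[Dzemski, A. and R. Okui (2020).] Convergence rate of estimators of clustered panel models with misclassification. arXiv:2008.04708. All comparisons refer to this August 2020 text; I have not examined the 2021 journal version.
\item[Kallenberg, O. (2002).] \emph{Foundations of Modern Probability}, 2nd ed. Springer.
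\item[Kuchibhotla, A. K. and A. Chakrabortty (2018).] Moving beyond sub-Gaussianity in high-dimensional statistics: Applications in covariance estimation and linear regression. arXiv:1804.02605.
\item[Kumar, A. and R. Kannan (2010).] Clustering with spectral norm and the $k$-means algorithm. arXiv:1004.1823.
\item[Lei, J. and A. Rinaldo (2015).] Consistency of spectral clustering in stochastic block models. \emph{Annals of Statistics} 43, 215--237.
\item[Lu, Y. and H. H. Zhou (2016).] Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099.
\item[Nishi, M. and R. Okui (2026).] Inference methods for unit-specific coefficients in panel data models with latent group structure. arXiv:2606.22035.
\item[Su, L., Z. Shi and P. C. B. Phillips (2016).] Identifying latent structures in panel data. \emph{Econometrica} 84, 2215--2264.
\end{description}

\end{document}
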